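# The Price of Zero-Stability: Complexity of Ranking Function Synthesis without Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Kincaid synthesize (lexicographic) polynomial ranking functions of unbounded degree modulo the weak arithmetic LIRR. Their analyses first replace a loop by its *zero-stable restriction*. This paper asks what that step costs, and whether the cost can be avoided. We show that deciding whether the analyses succeed is Ackermann-complete, already for multi-path loops with linear constraints. Completeness does not require this cost: modulo LIRR, the existence of a polynomial or weak lexicographic polynomial ranking function is decidable in elementary time. The restriction also proves termination of further loops, and we determine the cost of retaining all of them. Passing to radical ideals gives a strictly stronger analysis, monotone and sound over the integers, that lies in Tower. Every sound analysis that subsumes theirs is Tower-hard.

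## 1 Introduction

A termination analysis is *complete* for a class of ranking functions if it succeeds on every loop that has one. For linear ranking functions the cost of completeness is well understood: it takes polynomial time over the rationals, and the existence problem is coNP-complete over the integers [2]. Zhu and Kincaid [21] obtain completeness for polynomial ranking functions of every degree by reasoning modulo the theory LIRR of linear integer/real rings [9].

Their synthesis procedures require the loop to be *zero-stable*: every polynomial that provably vanishes before an iteration must provably vanish after it. They arrange this by adding equations to the loop until an ascending chain of ideals stops. Since this restriction preserves termination, it looks like harmless preprocessing. It also has a side effect, since the restricted loop may have a ranking function when the original has none. Thus the analyses succeed on more loops than completeness demands, and do not decide whether the original loop has a ranking function.

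We ask what zero-stability costs. The question splits into three, with three different answers.

| Task | Complexity | |
|---|---|---|
| Decide whether a loop has a (weak lexicographic) polynomial ranking function modulo LIRR | elementary | Theorem 1 |
| Succeed on *exactly* the loops on which the analyses of [21] succeed | Ackermann-complete | Theorem 2 |
| Soundly succeed on *at least* those loops | achievable in Tower, and always Tower-hard | Theorems 3, 4 |

The upper bounds hold for all transition formulas, and soundness refers to integer executions. Both lower bounds hold for multi-path loops whose constraints are linear. All bounds are worst-case, with the number of variables part of the input.

The first result removes the obstacle that motivates zero-stability, namely that $p\mapsto p-p'$ is not a ring homomorphism. The map $p\mapsto(p,p')$ is one, and this turns synthesis into subalgebra membership.

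The second result faces two difficulties. Known Ackermannian lower bounds for polynomial programs [5] use multiplication and *universal* branching, which adds ideals. A linear loop has no multiplication, and its branching is existential, which intersects ideals. We recover both operations from intersections. The construction relies on a variable $y$ for which the restriction knows $y^2=0$ but cannot conclude $y=0$.

The third result shows that such nilpotents are responsible for the cost. Adding the inference from $p^2=0$ to $p=0$, which is valid for numbers, makes the analysis strictly stronger and also primitive recursive.

## 2 Background

### Complexity Classes

Write $\exp_h(s)$ for a tower of $h$ twos topped by $s$. A function is **elementary** if it is bounded by $\exp_h$ for a fixed $h$. The class **Tower** allows time $\exp_{g(s)}(1)$ with $g$ elementary. The class **Ackermann** allows time $\mathrm{Ack}(g(s))$ with $g$ primitive recursive [16]. Tower-hard problems are not elementary, problems in Tower are primitive recursive, and Ackermann-hard problems are not.

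Gröbner bases and normal forms [10], radicals [11], integer hulls [18], and quantifier elimination over the reals [1] are all computable in elementary time.

### Varieties

We write $V(I)$ for the complex zero set of an ideal $I$. The **degree** of a variety is the sum of the degrees of its irreducible components. We use the following facts [8].

- Degree is submultiplicative under intersections and products.
- The Zariski closure of a coordinate projection of $V$ has degree at most $\deg V$.
- A variety $V$ is the zero set of polynomials of degree at most $\deg V$.

### Transition Formulas Modulo LIRR

Let $X$ be a set of $n$ variables and $S=\mathbb Q[X,X']$. For $p\in\mathbb Q[X]$, write $p'$ for its primed copy. A **transition formula** is a Boolean combination of atoms $p\ge0$, $p=0$ and $\mathit{Int}(p)$ with $p\in S$. An **execution** is an infinite sequence of real valuations in which consecutive pairs satisfy the formula. An analysis is **sound** if it accepts no formula that has an integer execution.

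A model of **LIRR** [9] is a nonzero commutative $\mathbb Q$-algebra with two further pieces of structure. Its nonnegative elements form a convex cone that contains $1$ and no line. Its integers form an additive subgroup containing $1$. These obey the cutting-plane rule: for $k,l\in\mathbb Z$ with $k>0$, if $\mathit{Int}(a)$ and $ka+l\ge0$ then $a+\lfloor l/k\rfloor\ge0$. Entailment and satisfiability are always modulo LIRR. We put
$$C(F)=\{p\in S:F\models p\ge0\},\quad J(F)=\{p\in S:F\models p=0\},\quad Z(F)=J(F)\cap\mathbb Q[X].$$

Fix a disjunctive normal form $F_1\lor\dots\lor F_m$ of $F$, and call its disjuncts **paths**. Let $\mathcal A$ be the linear span of $1$ and the polynomials in the inequality and integrality atoms of $F$. A **strengthening** of $F$ is a formula $G=\bigvee_jG_j$ in which each $G_j$ is $F_j$ with finitely many extra equations. The next lemma restates the minimal-model construction of [9].

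**Lemma 1.** *Let $E$ be the set of polynomials in the unnegated equations of $G_j$. Then*
$$J(G_j)=\langle E\cup(J(G_j)\cap\mathcal A)\rangle,\qquad C(G_j)=J(G_j)+\mathit{cone}(K_j)$$
*for a finite $K_j\subseteq\mathcal A$. Both can be computed in at most $\dim\mathcal A+1$ rounds, each elementary in the size of its input.*

*Proof.* Start with $J=\langle E\rangle$ and the cone $K$ generated by $1$ and the unnegated inequalities of $G_j$. Let $\Lambda$ be the group generated by $1$ and the arguments of its unnegated integrality atoms. A round does three things:

1. It adds $J\cap\mathcal A$ to $K$.
2. It closes $K$ under cutting planes for $\Lambda$, which is an integer hull computation [9].
3. It adds $K\cap-K$ to the generators of $J$.

Stop when a round does not enlarge $J\cap\mathcal A$. Every step is justified by the axioms.

At the end, $K\cap-K=J\cap\mathcal A$ and $(J+K)\cap\mathcal A=K$. If $1\notin J$, then $S/J$ with the images of $K$ and $\Lambda$ is a model of LIRR. The atoms true in it are exactly those entailed by the unnegated literals. If it also satisfies the negated literals, then $J(G_j)=J$ and $C(G_j)=J+K$. In all other cases $G_j$ is unsatisfiable, and the claim holds because $1\in\mathcal A$. ∎

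We measure the progress of a strengthening by
$$\sigma(G)=\sum_j\dim\big(J(G_j)\cap\mathcal A\big)\ \le\ M:=m\dim\mathcal A=2^{O(|F|)}.$$
Adding equations cannot decrease any summand.

### Ranking Functions and Zero-Stability

A polynomial $r\in\mathbb Q[X]$ is a **polynomial ranking function** (PRF) for $F$ if $F\models r\ge0\land r-r'\ge1$. It is a **quasi-ranking function** (QPRF) if $F\models r\ge0\land r-r'\ge0$. A **weak lexicographic polynomial ranking function** (WLPRF) is a sequence $r_1,\dots,r_d$ such that each $r_i$ is a QPRF for $F\land\bigwedge_{l<i}r_l=r_l'$, and $F\land\bigwedge_{l\le d}r_l=r_l'$ is unsatisfiable.

Let $\mathit{freeze}(F)$ be $F$ conjoined with $r=r'$ for every QPRF $r$ of $F$. Finitely many of these equations suffice, by Hilbert's basis theorem. We call $F$ **stuck** if it is equivalent to $\mathit{freeze}(F)$.

A formula is **zero-stable** if $F\models z'=0$ for all $z\in Z(F)$. The **zero-stable restriction** $\hat F$ is obtained by repeatedly conjoining $z'=0$ for all $z$ in the current ideal $Z$. It is the weakest zero-stable formula that entails $F$ [21]. The two analyses of [21] are as follows.

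- `terminate-PRF` accepts $F$ iff $\hat F$ has a PRF.
- `terminate-lprf` alternates restriction and freezing, and accepts iff it reaches an unsatisfiable formula.

We run `terminate-lprf` until the formula stops changing, as in the worked example of [21]. The exit test printed in its Algorithm 5 can fire earlier, which only shrinks the accepted set.

An **obstruction** for $F$ is a satisfiable, zero-stable, stuck formula that entails $F$.

**Lemma 2.** *`terminate-lprf` rejects $F$ iff $F$ has an obstruction. In that case `terminate-PRF` also rejects $F$.*

*Proof.* On rejection, the final formula is an obstruction. Conversely, let $O$ be an obstruction with $O\models G$. Then $O\models\hat G$, as $O$ is zero-stable. Also $O\models\mathit{freeze}(G)$, as every QPRF of $G$ is one of $O$. So $O$ entails every iterate. Finally, a PRF $r$ of $\hat F$ would give $O\models r=r'\land r-r'\ge1$. ∎

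## 3 Polynomial Ranking without Zero-Stability

This section decides whether the original formula has a ranking function. Let $G$ be a strengthening of $F$, let $J_j=J(G_j)$, and let $\varepsilon\in\{0,1\}$. By Lemma 1, $G\models r\ge0\land r-r'\ge\varepsilon$ iff there are rationals $\lambda_{jk},\mu_{jk}\ge0$ such that, for
$$a_j=\sum_{k\in K_j}\lambda_{jk}k,\qquad b_j=\varepsilon+\sum_{k\in K_j}\mu_{jk}k,$$
we have
$$r\equiv a_j\quad\text{and}\quad r'\equiv a_j-b_j\pmod{J_j}\qquad\text{for all }j.\tag{1}$$
This prescribes the images of $r$ under $2m$ ring homomorphisms, in terms of finitely many parameters. Algorithm 1 computes the parameters for which some $r$ has those images.

> **Algorithm 1.** The parameters of the (quasi-)ranking functions of $G$.
>
> 1. Take a fresh copy $Y$ of $X$ and a fresh variable $t$. Let $\chi_i(t)$ be the Lagrange basis for the nodes $i=\pm1,\dots,\pm m$.
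> 2. Let $\mathfrak J$ be the sum of $\langle\prod_i(t-i)\rangle$ and all ideals $\chi_j\cdot\langle J_j,Y-X\rangle$ and $\chi_{-j}\cdot\langle J_j,Y-X'\rangle$.
> 3. Let $w(\lambda,\mu)$ be the normal form of $\sum_j\big(\chi_ja_j+\chi_{-j}(a_j-b_j)\big)$ modulo $\mathfrak J$, for an order eliminating $t,X,X'$.
> 4. Return $w$ and $\Pi_\varepsilon=\{(\lambda,\mu)\ge0: w(\lambda,\mu)\in\mathbb Q[Y]\}$.

Since normal forms are linear, $\Pi_\varepsilon$ is a rational polyhedron, and $\Pi_0$ is a cone.

*Example 1.* The formula $x=0\land y\ge0\land(x')^2=y-y'-1$ is used in [21] to motivate zero-stability. With $a=y$ and $b=1$, condition (1) asks for $r\equiv y$ and $r'\equiv y-1$. The polynomial $r=x^2+y$ meets both requirements, so $\Pi_1\neq\emptyset$.

**Lemma 3.** *A point $(\lambda,\mu)\ge0$ lies in $\Pi_\varepsilon$ iff (1) has a solution. In that case $w(\lambda,\mu)$, with $Y$ renamed to $X$, is one.*

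*Proof.* By the Chinese remainder theorem, the quotient by $\mathfrak J$ is $\prod_j(S/J_j)^2$. The class of $r(Y)$ has components $(r,r')$, and the class of $w$ has components $(a_j,a_j-b_j)$. So (1) says that $r(Y)\equiv w\pmod{\mathfrak J}$. Under an elimination order, the normal form of an element of $\mathbb Q[Y]$ lies in $\mathbb Q[Y]$. Hence such an $r$ exists iff $w\in\mathbb Q[Y]$. ∎

**Lemma 4.** *From $\Pi_0$ one can compute a QPRF $r$ of $G$ with $\mathit{freeze}(G)\equiv G\land r=r'$. This formula is obtained by setting some elements of $K_j$ to zero in each path $G_j$. If doing so leaves $\sigma$ unchanged, then $G$ is stuck.*

*Proof.* Since $\Pi_0$ is a cone, linear programming finds a point in it whose $\mu$ has support containing that of every other point. Let $r$ be the corresponding polynomial. On $G_j$, the equation $r=r'$ is equivalent to $k=0$ for all $k$ with $\mu_{jk}>0$. By the choice of support, these equations imply $s=s'$ for every QPRF $s$. Each such $k$ lies in $\mathcal A$, so if $\sigma$ is unchanged then $k$ was already in $J_j$. ∎

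**Theorem 1 (Elementary synthesis).** *Given any transition formula $F$, one can decide in elementary time whether it has a PRF, and whether it has a WLPRF, modulo LIRR. When they exist, a PRF and a WLPRF of least dimension are computable in elementary time.*

*Proof.* By Lemma 3, a PRF exists iff $\Pi_1\ne\emptyset$.

For WLPRFs, put $G^{(0)}=F$ and $G^{(i)}=\mathit{freeze}(G^{(i-1)})$, and let $r_i$ be the polynomial from Lemma 4. The sequence becomes stuck within $M$ steps. If $G^{(d)}$ is unsatisfiable, then $r_1,\dots,r_d$ is a WLPRF. Conversely, let $s_1,\dots,s_d$ be a WLPRF. By induction, $s_i$ is a QPRF of $G^{(i-1)}$ and $G^{(i)}\models\bigwedge_{l\le i}s_l=s_l'$. So $G^{(d)}$ is unsatisfiable.

It remains to bound the size of the data. All added equations lie in $\mathcal A$, so their degrees do not grow, and a linearly independent subset of them suffices. By Hermann's doubly exponential bound on cofactors [13], computing $J\cap\mathcal A$ in Lemma 1 is linear algebra in a dimension elementary in $|F|$. The other operations of a round are polyhedral operations and an integer hull in dimension $O(|F|)$. Hence a round multiplies the bit length of the generators by at most an elementary function of $|F|$ [18, Chapters 10 and 17].

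Freezing only selects among existing generators, and there are $2^{O(|F|)}$ rounds in all. So all generators have elementary size, and each call of Algorithm 1 takes elementary time. ∎

In particular, a formula that has one of these ranking functions has one of elementary degree.

## 4 The Cost of Zero-Stable Restriction

We next show that computing $\hat F$ for a linear formula can carry out a backward search through a counter machine.

A **reset machine** has counters $x_1,\dots,x_d$ ranging over $\mathbb N$ and finitely many states. Each state carries one instruction:

- increment, reset, or decrement some $x_i$ and go to $q_1$, where a decrement blocks at zero;
- choose between going to $q_1$ and going to $q_2$;
- halt.

Deciding whether a halting state is reachable from $(q_0,\mathbf 0)$ is Ackermann-hard [16, 17]. We may assume that $q_0$ is a choice state.

*Example 2.* Consider the fragment `u := y; (assume u = 0 or assume y = 0)`, with a control location in the middle. Every run through it has $y=0$. The restriction first learns $uy=0$ at the middle location, since $\langle u\rangle\cap\langle y\rangle=\langle uy\rangle$. It then learns $y^2=0$ at the entry. Modulo LIRR this does not give $y=0$, so the coefficient of $y$ remains available for storing information.

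### 4.1 From Reset Machines to Linear Loops

The loop has variables $\mathit{pc}$, $c$, and $v=(x_1,\dots,x_d,y,u)$. Its locations, coded by distinct integers, are the machine states, a location $\bar q$ for each decrement or choice state $q$, and two locations *init* and *sink*. Its edges are listed below. Entries of $v$ that are not updated keep their values.

| Instruction | Edge | Guard | Update |
|---|---|---|---|
| increment | $q\to q_1$ | | $x_i:=x_i+1$ |
| reset | $q\to q_1$ | | $x_i:=0$ |
| decrement | $q\to\bar q$ | | $u:=x_i$ |
| | $\bar q\to\mathit{sink}$ | $u=0$ | |
| | $\bar q\to q_1$ | | $x_i:=x_i-1$ |
| choice | $q\to\bar q$ | | $u:=y$ |
| | $\bar q\to q_1$ | $u=0$ | |
| | $\bar q\to q_2$ | $y=0$ | $y:=u$ |
| halt | $q\to\mathit{sink}$ | $y=0$ | |
| start edge $e_0$ | $\mathit{init}\to q_0$ | | $x:=\mathbf 0$ |
| every location $\ell$ | $\ell\to\mathit{sink}$ | $y=u=0$ | |
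| | $\mathit{sink}\to\ell$ | | |

The last two rows make the graph strongly connected and give *sink* an unguarded self-loop. An edge $e:\ell\to\ell'$ with update $f_e$ yields the path
$$\mathit{pc}=\ell\land\mathit{pc}'=\ell'\land\mathit{guard}_e\land v'=f_e(v)\land c\ge0\land c'=c-1,$$
except that for $e_0$ the last conjunct is $c'=c-1+y$. Let $F$ be the disjunction of these paths.

For an ideal $I\subseteq\mathbb Q[v]$, put $f^*I=\langle p\circ f:p\in I\rangle$. For a family $I=(I_\ell)$ of such ideals, define
$$I_e=\langle\mathit{guard}_e\rangle+f_e^*I_{\ell'}\quad(e:\ell\to\ell'),\qquad\Phi(I)_\ell=\bigcap_{e\text{ leaving }\ell}I_e.$$
Let $I^{(0)}=0$ and $I^{(k+1)}=\Phi(I^{(k)})$. This chain ascends, so it reaches a limit $I^\infty$.

Let $F[I]$ be $F$ with the equations $p(v')=0$, for $p\in I_{\ell'}$, added to every path that enters $\ell'$. The equations of path $e$ of $F[I]$ present the ring $(\mathbb Q[v]/I_e)[c]$. If this ring is nonzero, then $1$ and $c$ are linearly independent in it. The construction in Lemma 1 therefore gives:

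> $(\ast)$ A polynomial is zero on path $e$ of $F[I]$ iff its image in $(\mathbb Q[v]/I_e)[c]$ is zero. It is nonnegative on that path iff its image lies in $\mathit{cone}(1,c)$.

**Lemma 5.** $\hat F\equiv F[I^\infty]$.

*Proof.* By $(\ast)$, $Z(F[I])$ consists of the $p$ with $p(\ell,v,c)\in\Phi(I)_\ell[c]$ for all $\ell$. By interpolation in $\mathit{pc}$, these components can be chosen independently. So one iteration of the restriction turns $F[I^{(k)}]$ into $F[I^{(k+1)}]$. ∎

Call an ideal **tagged** if it is generated by polynomials of the form $y\,h(x,y)$.

**Lemma 6.** *For all $k$, we have $I^{(k)}_{\mathit{sink}}=0$, and $I^{(k)}_q$ is tagged for every machine state $q$. With $f$ the counter update of $q$,*
$$\begin{aligned}
I_q^{(k+1)}&=\langle y\rangle&&\text{(halt)},\\
I_q^{(k+1)}&=f^*I^{(k)}_{q_1}&&\text{(increment, reset)},\\
I_q^{(k+2)}&=x_i\cdot f^*I^{(k)}_{q_1}&&\text{(decrement)},\\
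I_q^{(k+2)}&=I^{(k)}_{q_1}+I^{(k)}_{q_2}+\langle y^2\rangle&&\text{(choice)}.
\end{aligned}$$

*Proof.* The self-loop keeps the ideal of *sink* at zero. The rest is proved by induction on $k$, noting that $I_q^{(1)}=0$ at decrement and choice states. The edges guarded by $y=u=0$ intersect each ideal with $\langle y,u\rangle$, which changes none of the ideals computed here. The first two equations are immediate.

For a decrement, $f^*I^{(k)}_{q_1}$ has generators free of $u$. Hence
$$I^{(k+1)}_{\bar q}=\langle u\rangle\cap f^*I^{(k)}_{q_1}=u\cdot f^*I^{(k)}_{q_1}.$$
Substituting $x_i$ for $u$ gives the claim.

For a choice, let $A=I^{(k)}_{q_1}$, and let $B$ be generated by $I^{(k)}_{q_2}$ with $u$ substituted for $y$. Then $A\subseteq\langle y\rangle$ and $B\subseteq\langle u\rangle$. Two uses of the modular law give
$$I^{(k+1)}_{\bar q}=(\langle u\rangle+A)\cap(\langle y\rangle+B)=A+B+\langle uy\rangle.$$
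Substituting $y$ for $u$ gives the claim. ∎

**Lemma 7.** *$I^\infty_{e_0}=\langle y\rangle$ if the machine can halt from $(q_0,\mathbf 0)$, and $I^\infty_{e_0}=\langle y^2\rangle$ otherwise.*

*Proof.* Define the support of a tagged ideal as the set of $a\in\mathbb N^d$ such that $\partial p/\partial y$ is nonzero at $v=(a,0,0)$ for some $p$ in the ideal. Equivalently, $h(a,0)\ne0$ for some generator $yh$.

The support of $\langle y\rangle$ is $\mathbb N^d$, and that of $\langle y^2\rangle$ is empty. Sums of ideals give unions of supports. For increments and resets, $f^*$ takes the preimage under $f$. For a decrement, the support of $x_i\cdot f^*I$ consists of the $a$ with $a_i\ge1$ and $f(a)$ in the support of $I$.

By Lemma 6, the supports of the $I^{(k)}_q$ thus follow the rules of backward reachability, starting from empty sets. So the support of $I_q^\infty$ is the set of $a$ such that the machine can halt from $(q,a)$.

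The ideal $I^\infty_{e_0}$ is generated by the polynomials $y\,h(\mathbf 0,y)$, for $yh$ a generator of $I^\infty_{q_0}$. It contains $y^2$ because $q_0$ is a choice state. Hence it equals $\langle y\rangle$ if $\mathbf 0$ is in the support of $I^\infty_{q_0}$, and $\langle y^2\rangle$ otherwise. ∎

### 4.2 Ackermann-Completeness

**Theorem 2 (Cost of the analyses).** *The sets of formulas accepted by `terminate-PRF` and by `terminate-lprf` are Ackermann-complete. Hardness holds for disjunctions of paths that consist of linear equations and the single inequality $c\ge0$.*

*Proof.* The formula $F$ above is computable from the machine in polynomial time. If the machine can halt, then by Lemmas 5 and 7 every path of $\hat F$ entails $c'=c-1$. So $c$ is a PRF of $\hat F$, and both analyses accept.

Suppose that the machine cannot halt. We show that $\hat F$ is an obstruction, so that both analyses reject by Lemma 2. It is zero-stable. The computations in Lemma 6 show that $I_e^\infty\subseteq\langle y,u\rangle$ for every edge $e$, so all its paths are satisfiable. It remains to show that it is stuck.

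Let $r$ be a QPRF of $\hat F$. By $(\ast)$, for each edge $e$ leaving $\ell$, the polynomial $r(\ell,v,c)$ is congruent modulo $I^\infty_e[c]$ to some $\alpha c+\beta$. Setting $v=0$ shows that $\alpha$ and $\beta$ depend only on $\ell$. Intersecting over these edges gives
$$r(\ell,v,c)\equiv\alpha_\ell c+\beta_\ell\pmod{I_\ell^\infty[c]}.$$
Paths entering $\ell'$ contain the primed equations of $I^\infty_{\ell'}$. Therefore, on the path of an edge $\ell\to\ell'$,
$$r-r'=(\alpha_\ell-\alpha_{\ell'})c+(\beta_\ell-\beta_{\ell'}+\alpha_{\ell'}),$$
with an extra term $-\alpha_{q_0}y$ on $e_0$. By $(\ast)$ this lies in $\mathit{cone}(1,c)$.

Since $1,c,y$ are linearly independent modulo $\langle y^2\rangle$, we get $\alpha_{q_0}=0$. We also get $\alpha_\ell\ge\alpha_{\ell'}$ on every edge, so by strong connectivity all $\alpha_\ell$ vanish. Then $\beta_\ell\ge\beta_{\ell'}$ on every edge, so all $\beta_\ell$ are equal. Hence $\hat F\models r=r'$, as required.

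For the upper bound, let a *step* be one iteration of the restriction or one freezing. By Lemmas 1 and 4, a step takes primitive recursive time in the size of the current formula $G$. A step that changes $G$ up to equivalence strictly enlarges $J(G)$. The new Gröbner basis then has a leading monomial divisible by no earlier one. The exponents of these monomials form a bad sequence in $\mathbb N^{2n}$, meaning that no term dominates an earlier term. Its $i$th term is bounded by the $i$th iterate of a fixed primitive recursive function, applied to $|F|$. Such sequences have at most Ackermannian length [7], so the total time is within Ackermann [16]. ∎

## 5 A Stronger Analysis in Tower

Every loop in Section 4 terminates, whatever the machine does. The equation $y^2=0$ on $e_0$ is found after a few iterations, and for numbers it implies that $c$ decreases. This suggests working with varieties in place of ideals. We first bound the resulting iteration, then build an analysis on it, and finally show that no sound analysis subsuming [21] can be elementary.

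### 5.1 Restricting Varieties

Let $R\subseteq\mathbb C^n\times\mathbb C^n$ be a variety, and let $\pi$ be the first projection. Define
$$\mathit{Pre}(V)=\overline{\pi\big(R\cap(\mathbb C^n\times V)\big)},\qquad W_0=\mathbb C^n,\qquad W_{k+1}=\mathit{Pre}(W_k),$$
where the bar is Zariski closure. The $W_k$ descend to a limit $W$, and we set $\mathit{core}(R)=R\cap(\mathbb C^n\times W)$. Note that $\overline{\pi(\mathit{core}(R))}=W$.

The next proof adapts the "train" argument of Ovchinnikov, Pogudin and Scanlon [15], applying it only to varieties that eventually drop out of the chain.

**Lemma 8.** *Let $D\ge\max(2,\deg R)$. Define $L_{n+1}=1$ and $L_r=L_{r+1}D^{L_{r+1}}$ for $0\le r\le n$. Then $W=W_{L_0}$.*

*Proof.* For nonempty irreducible varieties, write $U\to V$ if $U\subseteq\mathit{Pre}(V)$. The *lifetime* of $U$ is $\tau(U)=\sup\{k:U\subseteq W_k\}$. Since $\mathit{Pre}$ is monotone and preserves finite unions, the following hold.

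1. If $U\subseteq\tilde U$, then $\tau(\tilde U)\le\tau(U)$.
2. If $U\to V$, then $\tau(U)\ge\tau(V)+1$.
3. If $\tau(U)\ge k+1$, then $U\to V$ for some component $V$ of $W_k$.

Call a chain $U_1\to\dots\to U_L$ *mortal* if $\tau(U_1)$ is finite. By (2), its members have distinct finite lifetimes. So they are distinct, and every segment of the chain is mortal.

Let $\mathcal V_1=\{\mathbb C^n\}$, and let $\mathcal V_{j+1}$ consist of the components of the varieties $\mathit{Pre}(V)$ for $V\in\mathcal V_j$. Since $\deg\mathit{Pre}(V)\le D\deg V$, the degrees in $\mathcal V_j$ sum to at most $D^{j-1}$. Thus $\mathcal V_1\cup\dots\cup\mathcal V_L$ has fewer than $D^L$ members.

Every chain $U_1\to\dots\to U_L$ has an *enlargement* $\tilde U_1\to\dots\to\tilde U_L$ with $U_i\subseteq\tilde U_i\in\mathcal V_{L+1-i}$. Indeed, take $\tilde U_L=\mathbb C^n$, and let $\tilde U_i$ be a component of $\mathit{Pre}(\tilde U_{i+1})$ containing $U_i$. By (1), the enlargement of a mortal chain is mortal.

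We claim that every mortal chain with $L_r$ members has a member of dimension less than $r$. This is trivial for $r=n+1$. Assume it for $r+1$, put $L=L_{r+1}$, and suppose that a mortal chain has $LD^L$ members, all of dimension at least $r$. Cut it into $D^L$ blocks of length $L$.

The enlargement of each block has a member $\tilde U_i$ of dimension at most $r$. This irreducible variety contains $U_i$, whose dimension is at least $r$, so $U_i=\tilde U_i$. Each block therefore has a member in $\mathcal V_1\cup\dots\cup\mathcal V_L$. Two members of the chain must then coincide, a contradiction.

For $r=0$, the claim says that no mortal chain has $L_0$ members. By (3), every component of $W_{L_0}$ starts a chain of that length. So all these components have infinite lifetime. ∎

**Lemma 9.** *Let $R$ be given by a disjunction of systems of equations over $\mathbb Q$, of total size $s$. Generators for the ideal of all polynomials in $S$ that vanish on $\mathit{core}(R)$ are computable in time $\exp_{O(n)}(s)$.*

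*Proof.* We may take $D$ elementary in $s$, so $N=L_0\le\exp_{O(n)}(s)$. It suffices to work in time elementary in $N$ and $s$. Performing $N$ successive eliminations would not obviously achieve this, so we perform them all at once.

The Zariski and Euclidean closures of a constructible subset of $\mathbb C^n$ agree. Hence
$$x\in W_{k+1}\iff\forall\delta>0\ \exists y,z\ \big(|x-y|^2<\delta\land(y,z)\in R\land z\in W_k\big).$$
Unfolding $N$ times defines $\mathit{core}(R)$ by a first-order formula over the reals of elementary size.

The variety $\mathit{core}(R)$ is defined over $\mathbb Q$ and has degree at most $\Delta=D^{N+1}$. So the real polynomials of degree at most $\Delta$ that vanish on it cut it out, and they form a space with a rational basis. The reduced echelon basis of this space is rational, and is defined by a first-order formula of elementary size. Quantifier elimination computes it. The required ideal is the radical of the ideal generated by this basis. ∎

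### 5.2 Proving Termination through Radicals

Restricting to the core can turn inequalities into equations, and so can freezing. Algorithm 2 repeats both operations until this no longer happens.

> **Algorithm 2.** `terminate-rad`$(F)$
>
> 1. $G\gets F$
> 2. **repeat**
> 3. &emsp; $s\gets\sigma(G)$ and $R\gets V(J(G))=\bigcup_jV(J(G_j))$
> 4. &emsp; $H\gets$ generators of the ideal of polynomials vanishing on $\mathit{core}(R)$
> 5. &emsp; $G\gets\mathit{freeze}(G\land H=0)$
> 6. **until** $\sigma(G)=s$
> 7. **accept** iff $G$ is unsatisfiable

**Lemma 10.** *`terminate-rad` rejects $F$ iff $F$ has an obstruction $O$ for which $J(O)$ is radical.*

*Proof.* Suppose that it rejects, and consider the last iteration, starting from $G$. As $\sigma$ does not change, Lemma 4 shows that $O=(G\land H=0)$ is stuck and equivalent to the final formula. In particular it is satisfiable.

For the same reason, Lemma 1 gives $J(O_j)=J(G_j)+\langle H\rangle$ for each path. So $J(O)$ contains $\langle H\rangle$ and has zero set $\mathit{core}(R)$. Hence $J(O)=\langle H\rangle$, which is radical. If $p\in Z(O)$, then $p$ vanishes on $\overline{\pi(\mathit{core}(R))}=W$, so $p'$ vanishes on $\mathit{core}(R)$. Thus $O$ is zero-stable.

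Conversely, let $O$ be an obstruction with $J(O)$ radical. We show that each iteration preserves $O\models G$. Put $R_O=V(J(O))\subseteq R$ and $W_O=V(Z(O))=\overline{\pi(R_O)}$. Zero-stability gives $R_O\subseteq\mathbb C^n\times W_O$. By induction $W_O\subseteq W_k$ for all $k$, so $R_O\subseteq\mathit{core}(R)$. The Nullstellensatz now gives $H\subseteq J(O)$. Freezing preserves the entailment as in Lemma 2. So the final formula is satisfiable. ∎

**Theorem 3 (A stronger, primitive recursive analysis).** *`terminate-rad` is sound over the integers and lies in Tower. It accepts every formula accepted by `terminate-PRF` or `terminate-lprf`, and some linear formulas that both reject.*

*Proof.* *Soundness.* Consecutive states of an execution of $G$ form a point of $R$. By induction on $k$, all its states lie in $W_k$. So it is also an execution of $G\land H=0$. Along an integer execution, a QPRF is nonnegative, nonincreasing and of bounded denominator, so it is eventually constant. By Lemma 4, a suffix of the execution survives freezing. Thus if $F$ has an integer execution, the final formula is satisfiable.

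*Complexity.* There are at most $M+1$ iterations. By Lemmas 1, 4 and 9, an iteration on a formula of size $b\ge|F|$ takes time $\exp_{O(|F|)}(b)$. The total is bounded by a tower of height $2^{O(|F|)}$.

*Strength.* The inclusion follows from Lemmas 2 and 10. For strictness, take the formula $F$ of Section 4 for a machine that cannot halt, which both analyses of [21] reject. Choose a polynomial $\chi(\mathit{pc},\mathit{pc}')$ that is $1$ on $e_0$ and $0$ on all other edges. Any obstruction $O$ entails $\hat F$, and hence $(\chi y)^2=0$. If $J(O)$ were radical, then $O\models\chi y=0$, and $c$ would be a PRF of $O$. This is impossible for a satisfiable stuck formula. So `terminate-rad` accepts $F$. ∎

**Corollary 1 (Monotonicity).** *If $F\models G$ and `terminate-rad` accepts $G$, then it accepts $F$.*

*Proof.* An obstruction for $F$ is an obstruction for $G$. Apply Lemma 10. ∎

### 5.3 Optimality

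**Theorem 4 (Cost of subsumption).** *Suppose that a sound analysis accepts every formula accepted by `terminate-PRF`. Then its accepted set is Tower-hard, even on disjunctions of systems of linear equations. In particular, the set accepted by `terminate-rad` is Tower-complete.*

*Proof.* Let $T_0=1$ and $T_{k+1}=2^{T_k}$. Given a deterministic two-counter machine and $k$ in unary, it is Tower-hard to decide whether the machine executes `halt` among its first $T_k$ instructions [16]. We simulate the machine using only affine assignments and equality tests.

*Range tests.* Define the following fragments, with private variables `i` and `w` at each level.

```
Range_0(z):    assume z = 0

Range_k+1(z):  i := 0; w := 0
               while (*) { Range_k(i); i := i+1; (w := 2w or w := 2w+1) }
               assume w = z
```

The fragment $\mathit{Range}_k$ has $O(k)$ statements and changes only its private variables. Over $\mathbb C$ it has two properties.

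(a) From its entry, $\mathit{Range}_k(z)$ can exit iff $z\in\{0,\dots,T_k-1\}$.

(b) No infinite run stays inside it, from any location and valuation.

Both follow by induction. In $\mathit{Range}_{k+1}$, each full pass through the loop body requires $i\in\{0,\dots,T_k-1\}$ and increments $i$. So at most $T_k$ full passes occur, which gives (b). From the entry, any number of passes up to $T_k$ is possible. Thus $w$ can take exactly the values with at most $T_k$ binary digits, which gives (a).

*Simulation.* Keep the two counters and a clock $s$ in program variables.

- Precede every instruction by `Range_k(s); s := s+1`.
- Implement increments directly.
- Implement a test-and-decrement of a counter $a$ as a choice between `assume a = 0` and `a := a-1; Range_k(a)`.
- Implement `halt` by setting the counters and the clock to zero and jumping to the initial instruction.

Let $F$ be the transition formula of this program, with a variable for the program counter.

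From the initial configuration, the program follows the machine for up to $T_k$ instructions. Wrong guesses block, and correct guesses can pass because the counters are at most $T_k$. Every infinite complex run executes `halt` infinitely often, by (b) and the clock test. After its first `halt` it is in the initial configuration. So if the machine halts in time, $F$ has an integer execution, and a sound analysis rejects it. Otherwise $F$ has no infinite complex run.

*Acceptance.* In the latter case we show that `terminate-PRF` accepts $F$. Here $\mathcal A=\mathbb Q$, so by Lemma 1 the ideal of each path, also after adding equations, is generated by its equations. Thus $R=V(J(F))$ is the complex transition relation. By elimination theory, the successive ideals $Z$ computed by the restriction have zero sets $W_1,W_2,\dots$.

The relation $R$ and all $W_k$ are finite unions of affine subspaces, whose projections are already closed. So every point of $W$ has an $R$-successor in $W$. As there is no infinite run, $W=\emptyset$, and therefore $1\in Z(\hat F)$. Then $\hat F$ is unsatisfiable, and every polynomial is a PRF for it. ∎

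## 6 Related Work

*Ranking function synthesis.* The analyses studied here and the notion of zero-stability are due to Zhu and Kincaid [21], building on Kincaid, Koh and Zhu [9]. We know of no earlier complexity bounds for these analyses. Ben-Amram and Genaim classified linear and lexicographic linear ranking [2, 3]; see also the survey [4]. The greedy freezing strategy comes from [2, 21]. The normal-form test in Algorithm 1 is the subalgebra membership test of Shannon and Sweedler [19], applied to a product ring. We have not tried to optimize the elementary bound in Theorem 1.

*Chains of ideals and varieties.* Benedikt, Duff, Sharad and Worrell proved that zeroness of polynomial automata is Ackermann-complete [5]. We borrow their idea of disabling an illegal decrement through a factor that vanishes. Section 4 produces that factor, and the sums of ideals that their automata provide directly, from linear equations and disjunction alone.

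Novikov and Yakovenko obtained tower bounds for chains of varieties generated by dimension-preserving polynomial maps [14]. Ovchinnikov, Pogudin and Scanlon obtained a tower bound for the consistency of difference equations [15]. Lemma 8 uses the latter method. The difference is that we need the whole limit, with a closure taken at every step, where consistency asks only about emptiness.

*Decision procedures for termination.* Li et al. decide termination of polynomial programs with equality guards using a descending chain of varieties, with an Ackermannian bound [12]. Theorem 3 concerns arbitrary formulas, including inequalities and integrality, and gives a sufficient condition for termination. The nested counters in Theorem 4 follow Stockmeyer's yardstick technique [20]. Bouyer et al. used that technique for channel machines with insertion errors and emptiness tests, whose termination problem is likewise primitive recursive but not elementary [6].
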